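# Average case analysis of multichannel p-thresholding by one-variable calculus

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper gives a short proof of the average case recovery theorem for p-thresholding of Schnass, Vandergheynst, Gribonval, Mailhé and Rauhut, in their model of real dictionaries and Gaussian coefficients. For $1\le p\le2$, one integration by parts on the real line replaces concentration of measure and gives their bound $K\exp(-AN\gamma^2)$ with the improved constant $A=1/2$. This is the whole range of $p\geq 1$ in which the bound holds with $A>0$ independent of the number of channels $N$. For $2<p\le\infty$ we prove the version in which $A$ depends on $N$, again by a one-dimensional argument and with no loss in the constants.

## 1. THE RECOVERY PROBLEM AND WHAT IS KNOWN ABOUT IT

Consider $N$ sensors, each recording a signal in $\mathbb R^d$ built from the same few atoms of a real dictionary $\mathbf\Phi$. The dictionary has $K$ atoms, and the common support $\Lambda$ has size $S$, with $1\le S<K$. With one column per sensor, the observations are

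$$Y=\mathbf\Phi_\Lambda DU+E. \tag{1}$$

Here $U$ is an $S\times N$ matrix of independent standard Gaussians, $D=\mathrm{diag}(\alpha_i)$ with $\alpha_i>0$, and $E$ is a fixed noise matrix. Given $1\le p\le\infty$ and a real sensing dictionary $\mathbf\Psi=(\psi_1,\dots,\psi_K)$, p-thresholding keeps the $S$ indices with the largest values of $\|\psi_k^\star Y\|_p$. We say that it fails unless every index in $\Lambda$ scores strictly higher than every other index.

Write $\|\cdot\|_{p,\infty}$ for the largest p-norm of a row of a matrix, and set

$$a:=\frac{\min_i\alpha_i}{\max_i\alpha_i}\,\min_{i\in\Lambda}\|\mathbf\Phi_\Lambda^\star\psi_i\|_2,\qquad b:=\max_{l\notin\Lambda}\|\mathbf\Phi_\Lambda^\star\psi_l\|_2,\qquad \eta:=\frac{\|\mathbf\Psi_\Lambda^\star E\|_{p,\infty}+\|\mathbf\Psi_{\overline\Lambda}^\star E\|_{p,\infty}}{\max_i\alpha_i}.$$

In the notation of [1], the first factor of $a$ is the dynamic range $\overline R$, $b$ is the cumulative coherence $\mu_2$, and $\eta$ is $\overline{\mathrm{PSNR}}_p$. Theorem 3.1 of [1] assumes that

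$$\gamma:=\frac{a-b-\eta/C_p(N)}{a+b}>0 \tag{2}$$

and bounds the probability of failure by $K\exp(-AN\gamma^2)$. It leaves the constants $C_p(N)$ and $A$ unspecified.

The proof, given in [2], rests on concentration of measure. If $G$ is a standard Gaussian vector in $\mathbb R^N$ and $F$ is $L$-Lipschitz, then $\mathbb P(F(G)\ge\mathbb EF(G)+r)\le e^{-r^2/(2L^2)}$ for $r\geq0$. Applied to $F=\pm\|\cdot\|_p$, this yields the failure bound $K\exp(-A_p(N)\gamma^2)$ with

$$C_p(N)=\mathbb E\|G\|_p,\qquad A_p(N)=\frac{(\mathbb E\|G\|_p)^2}{2N^{\max(2/p-1,\,0)}}. \tag{3}$$

These are the constants we will match or improve.

The concentration inequality carries the weight of that proof. It is usually derived from isoperimetry, from a logarithmic Sobolev inequality or, most quickly, from a covariance identity obtained by interpolating between Gaussian vectors in $\mathbb R^N$, see [3, Theorem 13.9]. Eldar and Rauhut [4] later tightened the thresholding bound in a noiseless setting with $p=2$, using tail estimates of chi-square type. Our main observation is that the elementary chi-square calculation extends to every $p\in[1,2]$. None of the results just mentioned is used below.

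## 2. REDUCTION TO A SINGLE GAUSSIAN VECTOR

If $\gamma=1$, then $b=\eta=0$. The scores outside $\Lambda$ vanish, those in $\Lambda$ are almost surely positive, and there is nothing to prove. From now on we assume $0<\gamma<1$.

The first step is the union bound of [2], except that we leave the level $T$ free.

**Lemma 2.1.** *Assume (1) and (2), with any $C_p(N)>0$. For every $T\ge C_p(N)$,*

$$\mathbb P(\text{failure})\le S\,\mathbb P\big(\|G\|_p\le(1-\gamma)T\big)+(K-S)\,\mathbb P\big(\|G\|_p\ge(1+\gamma)T\big).$$

*Proof.* Rescale $Y$ so that $\max_i\alpha_i=1$. The row $\psi_k^\star\mathbf\Phi_\Lambda DU$ has the law of $\sigma_kG$, where $\sigma_k=\|D\mathbf\Phi_\Lambda^\star\psi_k\|_2$. We have $\sigma_k\ge a$ on $\Lambda$ and $\sigma_k\le b$ off $\Lambda$. So, outside an event of at most the stated probability, these rows have p-norm greater than $a(1-\gamma)T$ on $\Lambda$ and at most $b(1+\gamma)T$ off $\Lambda$. By (2),

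$$a(1-\gamma)T-b(1+\gamma)T=\eta\,T/C_p(N)\ge\eta .$$

By the triangle inequality, the noise reduces the gap between the two groups by at most $\eta$, so the algorithm succeeds. ∎

## 3. AVERAGE CASE BEHAVIOUR FOR $1\le p\le 2$

Let $g$ be a standard Gaussian variable, and put $m_p:=\mathbb E|g|^p$ and $B:=(Nm_p)^{1/p}$.

**Theorem 3.1.** *Let $1\le p\le2$ and $0<C_p(N)\le B$. Under the model (1) and condition (2),*

$$\mathbb P(\text{failure})\le K(1-\gamma^2)^{N/2}\le K\exp(-N\gamma^2/2).$$

The proof needs one inequality for the normalised power $w(x):=|x|^p/m_p$.

**Lemma 3.2.** *For $1\le p\le2$ and $\lambda<1/p$,*

$$M(\lambda):=\mathbb E\,e^{\lambda w(g)}\le(1-p\lambda)^{-1/p}.$$

*Proof.* For $p=2$ this is a Gaussian integral, and equality holds. Let $p<2$, so that $M$ is finite and differentiable on $\mathbb R$. Since $(xe^{\lambda w(x)})'=(1+p\lambda w(x))e^{\lambda w(x)}$, integration by parts gives $\mathbb E[g^2e^{\lambda w(g)}]=M+p\lambda M'$. As $g^2-w(g)$ has mean zero, it follows that for any $x_0$,

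$$M-(1-p\lambda)M'=\mathbb E\Big[\big(g^2-w(g)\big)\big(e^{\lambda w(g)}-e^{\lambda w(x_0)}\big)\Big]. \tag{4}$$

Take $x_0=m_p^{-1/(2-p)}$. Then $g^2-w(g)$ almost surely has the sign of $|g|-x_0$, so (4) has the sign of $\lambda$. The derivative of $(1-p\lambda)M^p$ is $-pM^{p-1}$ times (4). Hence $(1-p\lambda)M^p$ is largest at $\lambda=0$, where it equals $1$. ∎

*Proof of Theorem 3.1.* For $t>0$ take $\lambda=(1-t^{-p})/p$, which has the sign of $t-1$. Lemma 3.2 gives $M(\lambda)\le t$, and $\lambda t^p=(t^p-1)/p\ge t-1$. Since $\sum_nw(G_n)=N\|G\|_p^p/B^p$, Markov's inequality for $\exp(\lambda\sum_nw(G_n))$ gives

$$\left.\begin{aligned}\mathbb P(\|G\|_p\le tB)&\quad(t\le1)\\ \mathbb P(\|G\|_p\ge tB)&\quad(t\ge1)\end{aligned}\right\}\ \le\ \big(M(\lambda)e^{-\lambda t^p}\big)^N\le\big(te^{1-t}\big)^N. \tag{5}$$

We now choose the level that makes the two tail bounds equal. Let

$$c:=\frac1{2\gamma}\log\frac{1+\gamma}{1-\gamma}\ge1,\qquad t_\pm:=(1\pm\gamma)c.$$

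Then $t_+-t_-=\log(t_+/t_-)$, so $te^{1-t}$ takes the same value at $t_-$ and $t_+$. This function increases up to $t=1$ and decreases afterwards, so $t_-<1<t_+$. The common value is also the geometric mean of the two values, which is

$$ce^{1-c}\sqrt{1-\gamma^2}\le\sqrt{1-\gamma^2}.$$

Lemma 2.1 with $T=cB$ and (5) finish the proof. ∎

This contains the theorem of [1] for $1\le p\le 2$, with the constants (3). Indeed, Jensen's inequality gives $\mathbb E\|G\|_p\le B\le N^{1/p}$, so the value of $C_p(N)$ in (3) is admissible and $A_p(N)\le N/2$. For $p=1$ the exponent improves from $N\gamma^2/\pi$ to $N\gamma^2/2$.

The devices involved are classical. Estimate (5) is Chernoff's method. The use of a single sign change in (4) is familiar from Chebyshev's integral inequality and from the cut criterion of Karlin and Novikoff [5].

## 4. AVERAGE CASE BEHAVIOUR FOR $p>2$

When $p>2$, one large coordinate can dominate $\|G\|_p$. The effect of this on the tails of the norm is well known, see [6]. It implies that Theorem 3.1 already covers every $p$ for which the bound of [1] holds with a constant $A$.

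**Proposition 4.1.** *Let $2<p\le\infty$. There is a noiseless example with $K=4$ and $\gamma=1/3$ in which $\mathbb P(\text{failure})\ge e^{-o(N)}$ as $N\to\infty$.*

*Proof.* In $\mathbb R^3$ take $\mathbf\Phi=\mathbf\Psi=(e_1,e_2,e_3,(e_2+\sqrt3e_3)/2)$, with $\Lambda=\{1,2\}$, $D=I$ and $E=0$. Then $a=1$, $b=1/2$ and $\gamma=1/3$, whatever the value of $C_p(N)$. The algorithm fails if the rows of $U$ satisfy $\|U_2\|_p>2\|U_1\|_p$.

Let $\nu=\mathbb E\|G\|_p$. By independence and Markov's inequality,

$$\mathbb P(\text{failure})\ge\mathbb P(\|U_1\|_p\le2\nu)\,\mathbb P(U_{21}>4\nu)\ge\frac{e^{-(4\nu+1)^2/2}}{2\sqrt{2\pi}}.$$

For any fixed finite $q\in(2,p]$ we have $\nu\le(Nm_q)^{1/q}=o(\sqrt N)$. ∎

What remains true is the bound with the slower exponent $A_p(N)$ of (3). We prove this as well, with a small gain.

**Theorem 4.2.** *Let $2<p\le\infty$, $0<C_p(N)\le\mathbb E\|G\|_p$ and $\delta:=\exp(-A_p(N)\gamma^2)$. Under the model (1) and condition (2),*

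$$\mathbb P(\text{failure})\le S\delta+(K-S)\delta^3\le K\exp(-A_p(N)\gamma^2).$$

Both tails come from the next lemma. It is an instance of the symmetric form [8, 9] of Maurey's property $(\tau)$ [7], which is equivalent to Ball's functional Santaló inequality. See [10] for its use in concentration estimates. Since $\|\cdot\|_p^p$ is a sum over coordinates, we need only the case of a half-line. We prove that case by the change of variables known from the one-dimensional Prékopa–Leindler inequality.

**Lemma 4.3.** *For $2<p\le\infty$ and $s,\kappa>0$,*

$$\mathbb P(\|G\|_p\le s)\cdot\mathbb E\,e^{\kappa(\|G\|_p-s)}\le e^{\kappa^2/2}.$$

*Proof.* We may assume $p<\infty$, because $\|G\|_p$ decreases as $p\to\infty$ to $\|G\|_\infty$, which has a continuous distribution. For $x,y\ge0$ put

$$u(y):=\frac{\kappa\,y^p}{p\,s^{p-1}},\qquad v(x):=\inf_{y\ge0}\Big(u(y)+\tfrac12(x-y)^2\Big).$$

The functions $f(x)=e^{v(x)-x^2/2}$ and $h(y)=e^{-u(y)-y^2/2}$ are positive and continuous, and satisfy $f(x)h(y)\le e^{-xy}$. In particular, their integrals $I$ and $J$ over $(0,\infty)$ are finite.

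For $\tau\in(0,1)$ define $x(\tau)$ and $y(\tau)$ by $\int_0^{x(\tau)}f=\tau I$ and $\int_0^{y(\tau)}h=\tau J$. Then $z=\sqrt{xy}$ increases from $0$ to $\infty$, and $z'=(x'y+xy')/(2z)\ge\sqrt{x'y'}$. Therefore

$$\sqrt{IJ}=\sqrt{f(x)h(y)\,x'y'}\le e^{-z^2/2}z'.$$

Integrating over $\tau$ gives $IJ\le\pi/2$, that is,

$$\mathbb E\,e^{v(|g|)}\cdot\mathbb E\,e^{-u(|g|)}\le1. \tag{6}$$

Now let $\xi,\zeta\in[0,\infty)^N$. Since $u$ is convex with $u'(s)=\kappa$, and $\|\cdot\|_2\ge\|\cdot\|_p$,

$$\sum_nu(\zeta_n)=u(\|\zeta\|_p)\ge u(s)+\kappa(\|\zeta\|_p-s),\qquad \tfrac12\|\xi-\zeta\|_2^2\ge\kappa\|\xi-\zeta\|_p-\tfrac12\kappa^2 .$$

Adding these, using the triangle inequality and minimising over $\zeta$, we obtain

$$\sum_nv(\xi_n)\ge u(s)+\kappa(\|\xi\|_p-s)-\tfrac12\kappa^2 .$$

Taking $\xi_n=|G_n|$ gives the first of the following bounds, and the second is Markov's inequality:

$$\mathbb E\,e^{\kappa(\|G\|_p-s)}\le e^{\kappa^2/2-u(s)}\big(\mathbb E\,e^{v(|g|)}\big)^N,\qquad \mathbb P(\|G\|_p\le s)\le e^{u(s)}\big(\mathbb E\,e^{-u(|g|)}\big)^N.$$

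Multiply them and use (6). ∎

*Proof of Theorem 4.2.* Let $\nu=\mathbb E\|G\|_p$ and $r=\gamma\nu$, so that $\delta=e^{-r^2/2}$. Choose $s>0$ with $\mathbb P(\|G\|_p\le s)=\delta$, and put $T=s/(1-\gamma)$.

Lemma 4.3 with $\kappa=r$ and Jensen's inequality give $e^{r(\nu-s)}\le e^{r^2}$. Thus $s\ge(1-\gamma)\nu$. It follows that $T\ge\nu\ge C_p(N)$ and $(1+\gamma)T=s+2\gamma T\ge s+2r$. Lemma 4.3 with $\kappa=2r$ and Markov's inequality then give

$$\mathbb P\big(\|G\|_p\ge(1+\gamma)T\big)\le e^{-4r^2}e^{2r^2}/\delta=\delta^3 .$$

The claim follows from Lemma 2.1. ∎

## 5. CONCLUSIONS

The average case guarantee for p-thresholding in the real Gaussian model does not require the concentration theorem for Lipschitz functions. For $1\le p\le2$ it follows from a union bound, Markov's inequality and the scalar identity (4), with $A=1/2$. For $p>2$ the failure probability need not decay exponentially in the number of channels. There, a change of variables on the half-line recovers the exponent given by concentration of measure, and triples it in the term contributed by the atoms outside the support.
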